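\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{On the hardness of building an antimatroid\\ from almost consistent Horn rules}
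\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An algorithm of Yoshikawa, Hirai and Makino decides in linear time whether a set of Horn rules is consistent with a learning space, that is, with an antimatroid containing its ground set. We show, under standard complexity assumptions, that it cannot be made tolerant of even a very small fraction of wrong rules. Suppose that we are given $m$ rules with premises of size two, and that some learning space satisfies all but an $m^{-c/\log\log m}$ fraction of them. Under the randomized Exponential Time Hypothesis, there are constants $c,\delta>0$ for which no polynomial time algorithm finds a learning space satisfying more than a $1-\delta$ fraction. Assuming also the Unique Games Conjecture, $\delta$ can be any constant below $1/3$, with $c$ depending on $\delta$. This is optimal, since a random chain satisfies two thirds of the rules on average. For premises of size $k\geq 2$ the threshold is $1/(k+1)$. Hardness at this threshold was previously known when a constant fraction of the rules is wrong. Under the same assumptions, our result answers Makarychev's question on nearly satisfiable ordering problems for the Not-First predicates.
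\end{abstract}

\begin{quote}
{\bf Keywords:} Antimatroids; Horn rules; Learning spaces; AND/OR precedence constraints; Robust satisfiability; Hardness of approximation
\end{quote}

\section{Introduction}

Let $Q$ be a finite set of {\em items}. A nonempty family of subsets of $Q$ is an {\em antimatroid} if it has two properties:
\begin{description}
\item[(Union-closedness)] The union of any two members is a member.
\item[(Accessibility)] Each nonempty member has an item whose removal leaves a member.
\end{description}
It is {\em proper} if $Q$ is a member. In Knowledge Space Theory~\cite{FD11}, proper antimatroids are called {\em learning spaces}. Their members are the possible states of a learner, and properness says that the whole subject can be learned one item at a time.

A learning space is usually built from statements of an expert. A {\em (Horn) rule} is a pair $(A,q)$ of a {\em premise} $A\subseteq Q$ and a {\em root} $q\in Q\setminus A$. It is a {\em $k$-rule} if $|A|=k$. The rule {\em accepts} a set $X$ unless $q\in X$ and $A\cap X=\emptyset$. A family {\em satisfies} the rule, and the rule is an {\em implicate} of the family, if every member is accepted. The sets accepted by all rules in a set $\cR$ form a union-closed family $\cK(\cR)$. This family contains a unique maximal antimatroid, denoted by $\cA(\cR)$.

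Yoshikawa, Hirai and Makino~\cite{YHM17} gave linear time algorithms to test whether a set is a member of $\cA(\cR)$ and whether a rule is an implicate of $\cA(\cR)$. Their motivation was a question of Falmagne and Doignon~\cite[p.~335]{FD11}: can one approximate a latent learning space that dictates the answers of an expert ``except for errors''? If there is no error, then $\cA(\cR)$ is a learning space that contains the latent one and satisfies all the collected rules. If there are errors, then $\cA(\cR)$ may be improper, and some rules must be given up. The procedure in \cite[Section 4]{YHM17}, which builds on Doignon~\cite{Doignon14}, does this greedily: it discards each new rule that would destroy properness.

In this paper we ask how far this treatment of errors can be improved. Define the {\em error rate} $\err(\cR)$ as the smallest fraction of the rules in $\cR$ that a learning space can fail to satisfy. Equivalently, it is the smallest fraction whose deletion makes $\cA(\cR)$ proper. The membership algorithm decides in linear time whether $\err(\cR)=0$. One would like an algorithm that gives up few rules whenever $\err(\cR)$ is very small. Such an algorithm would solve the following problem, in which $\delta>0$ is a constant and $\varepsilon=\varepsilon(m)<\delta$.

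\begin{description}
\item[Problem $\mathrm{Gap}_k(\varepsilon,\delta)$]\
\begin{description}
\item[{\rm Input:}] A set $\cR$ of $m$ $k$-rules with $\err(\cR)\leq\varepsilon$ or $\err(\cR)\geq\delta$.
\item[{\rm Task:}] Decide which of the two inequalities holds.
\end{description}
\end{description}

For $k=1$, the antimatroids are those of posets, and we are dealing with feedback arc sets. The algorithm of Even, Naor, Schieber and Sudan~\cite{ENSS98}, based on Seymour~\cite{Seymour95}, gives up only an $O(\varepsilon\log m\log\log m)$ fraction of the rules. Thus an error rate of $1/\log^2 m$ is harmless. Our first result says that this fails for every $k\geq2$, even at almost polynomially small error rates.

We call a pair $(k,\delta)$ {\em hard} if the following three statements hold. Here an algorithm is {\em efficient} if it is randomized with bounded error and runs in polynomial time.
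\begin{description}
\item[{\rm (H1)}] For every constant $\varepsilon\in(0,\delta)$, $\mathrm{Gap}_k(\varepsilon,\delta)$ has no efficient algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[{\rm (H2)}] For every constant $\alpha\in(0,1)$, $\mathrm{Gap}_k(2^{-(\log m)^{1-\alpha}},\delta)$ has no efficient algorithm unless NP has randomized quasi-polynomial time algorithms.
\item[{\rm (H3)}] For some constant $c>0$, $\mathrm{Gap}_k(m^{-c/\log\log m},\delta)$ has no efficient algorithm unless 3SAT on $n$ variables can be solved in randomized time $2^{o(n)}$, contrary to the randomized Exponential Time Hypothesis.
\end{description}

\begin{thm}\label{thm:constant}
For every $k\geq2$ there is $\delta>0$ such that $(k,\delta)$ is hard.
\end{thm}

How large can $\delta$ be? The initial segments of a random ordering of $Q$ form a learning space that satisfies each $k$-rule with probability $k/(k+1)$. Hence $\err(\cR)\leq1/(k+1)$ always holds. Our second result shows that this method, which does not read the rules, is optimal.

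\begin{thm}\label{thm:optimal}
Assume the Unique Games Conjecture. Then $(k,\delta)$ is hard for every $k\geq2$ and every $\delta\in(0,1/(k+1))$.
\end{thm}

A proof of the conjecture has recently been posted~\cite{OpenAI26}. We use only its statement and keep it as an explicit hypothesis. Theorem~\ref{thm:constant} does not depend on it.

The dividing line at posets is not special to single rules. Fix a proper antimatroid $\cB$ on $\{1,\ldots,r\}$. A {\em $\cB$-constraint} is an $r$-tuple of distinct items. An ordering of $Q$ satisfies it if all initial segments of the induced ordering of $\{1,\ldots,r\}$ belong to $\cB$. If $\cB$ is closed under intersection, then it consists of the ideals of a poset, and the algorithm of~\cite{ENSS98} applies. In every other case we obtain hardness.

\begin{cor}\label{cor:local}
If $\cB$ is not closed under intersection, then {\rm (H1)--(H3)} hold for some $\delta>0$ when the input consists of $m$ $\cB$-constraints and $\err$ is the smallest fraction of them that an ordering fails to satisfy.
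\end{cor}

The main new tool is a reduction that makes the error rate of one class of instances exponentially small in a parameter $\ell$, while the error rate of another class stays almost unchanged (Theorem~\ref{thm:amp}). It takes the $\ell$-th Cartesian power of an instance, makes many copies of each item, and samples a constant number of rules per item. In the first class, a choice of one premise item per rule defines a random digraph. Outside an exponentially small fraction of the items, its expected adjacency matrix has spectral radius at most $1/2$, so it has very few cycles.

\paragraph{Related work.}
Read as conditions on an ordering, rules are the AND/OR precedence constraints of scheduling, whose feasibility was studied by M\"ohring, Skutella and Stork~\cite{MSS04}. In constraint satisfaction they are called {\em Not-First} constraints. By the classification of Bodirsky and K\'ara~\cite{BK10}, these constraints and their reversals account for all tractable ordering constraint satisfaction problems; see~\cite{Makarychev26}.

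The closest earlier result is due to Guruswami, H{\aa}stad, Manokaran, Raghavendra and Charikar~\cite{GHMRC11}. Under the Unique Games Conjecture, they showed for every ordering predicate that a random ordering cannot be beaten when $\varepsilon>0$ is a constant. So the part (H1) of Theorem~\ref{thm:optimal} is essentially theirs, and the new parts are (H2) and (H3). These do not follow by starting from unique games with a smaller completeness error, since unique games of value $1-o(1/\log n)$ can be almost satisfied in polynomial time~\cite{GT06}. Austrin, Manokaran and Wenner~\cite{AMW15} avoided the conjecture for several other predicates, again for constant $\varepsilon$.

Makarychev~\cite{Makarychev26} asked for which ordering predicates a random ordering can be beaten when $\varepsilon=1/\mathrm{polylog}\,n$. He gave algorithms that use the pairwise precedences implied by a predicate, and conjectured that his framework contains the optimal algorithms. A $k$-rule with $k\geq2$ implies no pairwise precedence, so Theorem~\ref{thm:optimal} confirms this case of the conjecture, under our assumptions.

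For ordinary Horn formulas the picture is different. Zwick~\cite{Zwick98} showed that if a $1-\varepsilon$ fraction of the clauses is satisfiable, then one can satisfy a fraction tending to $1$ as $\varepsilon\to0$. Minimization problems on AND/OR structures are known to be hard to approximate within almost polynomial factors~\cite{ABMP01,DS04,GM97}, but such a ratio does not exclude an algorithm that gives up only $o(m)$ rules.

Several of our ingredients are borrowed. The encoding of label cover in Section~\ref{sec:lc} follows \cite{ABMP01,DS04,GM97}. Copying variables and then sampling constraints is a technique of Trevisan~\cite{Trevisan01}. Section~\ref{sec:ug} uses the long code scheme of~\cite{KKMO07}, with the quantile and influence arguments for orderings from~\cite{GHMRC11}. The idea of hiding a direction by shifts at many scales comes from Charikar, Makarychev and Makarychev~\cite{CMM07}.

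\paragraph{Organization.}
Section~\ref{sec:preliminaries} translates the problem into one about orderings and introduces tests, the intermediate objects of our reductions. Section~\ref{sec:reductions} proves Theorems~\ref{thm:constant} and~\ref{thm:optimal}. Section~\ref{sec:application} draws the consequences for building learning spaces and proves Corollary~\ref{cor:local}. Section~\ref{sec:concluding} lists open problems. The Appendix constructs a probability distribution needed for Theorem~\ref{thm:optimal}.

\section{Preliminaries}\label{sec:preliminaries}

We write $[n]=\{1,\ldots,n\}$. A {\em tight path} is an increasing sequence of sets in which each step adds one item. In an antimatroid, any two nested members are joined by a tight path of members.

\subsection{Rules and orderings}

An ordering of $Q$ {\em violates} a rule $(A,q)$ if $q$ precedes every item of $A$.

\begin{lem}\label{lem:order}
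For a set $\cR$ of rules, the following are equivalent:
\begin{itemize}
\item[{\rm (i)}] $\cA(\cR)$ is proper.
\item[{\rm (ii)}] Some proper antimatroid satisfies all rules in $\cR$.
\item[{\rm (iii)}] Some ordering of $Q$ violates no rule in $\cR$.
\end{itemize}
Consequently, $\err(\cR)$ is the smallest fraction of $\cR$ violated by an ordering.
\end{lem}

\begin{proof}
The maximality of $\cA(\cR)$ gives the equivalence of (i) and (ii). An ordering violates a rule exactly when the rule rejects one of its initial segments. The initial segments of an ordering form a proper antimatroid, and every proper antimatroid contains such a chain. Thus (ii) and (iii) are equivalent. For the last statement, apply this to the subsets of $\cR$.
\end{proof}

\begin{ex}
Let $\cR$ consist of the three $2$-rules on a set of three items. Then $\cK(\cR)$ consists of all sets other than the singletons, and $\cA(\cR)=\{\emptyset\}$. Every ordering violates exactly one rule, so $\err(\cR)=1/3$.
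\end{ex}

The size of the premises can be changed at the cost of a constant factor.

\begin{lem}\label{lem:size}
Let $k,k'\geq2$. A set $\cR$ of rules with premises of sizes between $2$ and $k$ can be converted in polynomial time into a set $\cR'$ of $k'$-rules with
\[
|\cR|\leq|\cR'|\leq kk'|\cR|,\qquad \err(\cR)/(kk')\leq\err(\cR')\leq\err(\cR).
\]
\end{lem}

\begin{proof}
First replace each rule $(\{a_1,\ldots,a_j\},q)$ by the pieces $(\{a_i,y_{i+1}\},y_i)$ for $i\in[j-1]$, where $y_1=q$, $y_j=a_j$, and $y_2,\ldots,y_{j-1}$ are new items. This preserves the minimum number of violated rules. Indeed, if no piece is violated, then some $a_i$ precedes $q$. Conversely, take an ordering of the old items. If $a_p$ precedes $q$, insert the new items $y_i$ with $i\leq p$ directly after $a_p$, in decreasing order of $i$, and put the other new items at the end. Then no piece is violated. If the rule is violated, put all its new items at the end. Then only the first piece is violated.

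Next replace every item $q$ by copies $q^1,\ldots,q^{k'-1}$, and every $2$-rule $(\{a,b\},q)$ by the rules $(\{a^1,\ldots,a^{k'-1},b^1\},q^i)$ for $i\in[k'-1]$. The minimum number of violated rules grows by a factor of at most $k'-1$, since copies can be placed consecutively. It does not decrease, since the old items can be ordered by their earliest copies.
\end{proof}

\subsection{Tests}

A {\em test of width $k$} on a finite set $V$ is a list $\cT$ of at least two tuples $(v_0;v_1,\ldots,v_j)$ of elements of $V$, where $1\leq j\leq k$. We call $v_0$ the {\em root} and $j$ the {\em length} of the tuple. Tuples may be repeated, and the entries of a tuple need not be distinct. We require that every element of $V$ is the root of some tuple.

We measure a test in two ways. A {\em placement} $\nu$ assigns to each $v\in V$ an atomless probability measure $\nu_v$ on $\RR$. Choose a tuple uniformly from $\cT$, and draw $Y_i$ from $\nu_{v_i}$ for $i=0,\ldots,j$. These draws are independent even if some entries coincide. Let
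\[
\viol(\cT,\nu):=\Pr\Bigl[Y_0<\min_{i\geq1}Y_i\Bigr],\qquad \viol(\cT):=\inf_\nu\viol(\cT,\nu).
\]
For a positive function $w$ on $V$, let
\[
\rho(\cT,w):=\E\Bigl[\min_{i\geq1}w(v_i)\big/w(v_0)\Bigr].
\]
If $\rho(\cT,w)$ is small, then in most tuples the root has larger weight than some other entry. Moreover, the root is very rarely much lighter than all other entries. This second property is what allows the error rate to be reduced.

\subsection{Label cover and unique games}

A {\em label cover instance} with $L$ labels is a bipartite multigraph $(U,U',E)$ without isolated vertices, together with a map $p_e:[L]\to[L]$ for each edge $e$. A labeling $\lambda:U\cup U'\to[L]$ satisfies $e=uu'$, where $u\in U$ and $u'\in U'$, if $p_e(\lambda(u))=\lambda(u')$. The {\em value} of the instance is the largest fraction of edges satisfied by a labeling.

\begin{thm}[\cite{ALMSS98,AS98,Raz98}]\label{thm:raz}
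There is $\alpha_0>0$ such that, for infinitely many constants $L$, it is NP-hard to distinguish label cover instances with $L$ labels of value $1$ from those of value at most $L^{-\alpha_0}$.
\end{thm}

A {\em unique game} is an instance in which all maps $p_e$ are bijections. The {\em Unique Games Conjecture}~\cite{Khot02} states that for every $\theta_0\in(0,1/2)$ there is $L$ such that it is NP-hard to distinguish unique games with $L$ labels of value at least $1-\theta_0$ from those of value at most $\theta_0$. One may assume that all vertices of $U$ have the same degree~\cite{KR08}.

\section{Reductions}\label{sec:reductions}

\subsection{Reducing the error rate}\label{sec:amp}

Fix an integer $k\geq1$ and constants $\sigma,\gamma\in(0,1)$. Let
\begin{equation}\label{eqn:D}
t:=\Bigl\lceil\frac{4k}{\gamma\sigma}\Bigr\rceil,\qquad
D=D(k,\sigma,\gamma):=\Bigl\lceil\frac{64(2+\ln t)}{\gamma^2\sigma}\Bigr\rceil .
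\end{equation}
Let $c_0$ be a multiple of $t$ that is at least $4t^2$ and at least $40(k^2+kD)/(\gamma\sigma)$.

Given a test $\cT$ of width $k$ on $V$ and an integer $\ell\geq1$, put $N:=|\cT|^\ell$ and
\[
Q:=\cT^\ell\times[c_0N],\qquad n:=|Q|=c_0N^2,
\]
where repeated tuples of $\cT$ are regarded as different. For $x\in V^\ell$, the {\em cloud} $Q_x$ consists of the items whose $\ell$ tuples have the roots $x_1,\ldots,x_\ell$. There are at most $N$ clouds, and the size of each is a positive multiple of $c_0N$. If $Q_x$ is the cloud of a uniformly random item, then $x_1,\ldots,x_\ell$ are independent, and each is distributed as the root of a random tuple. Let $x[i\to v]$ denote $x$ with its $i$-th coordinate replaced by $v$.

\begin{algo}[to turn a test into rules]\label{algo:amp}\
\begin{algorithmic}[1]
\REQUIRE A test $\cT$ of width $k$ and an integer $\ell\geq1$.
\ENSURE A set $\cR$ of rules on $Q$.
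\STATE $\cR\leftarrow\emptyset$.
\FORALL{$x\in V^\ell$, $q\in Q_x$, and $d\in[D]$}
\STATE Choose uniformly $i\in[\ell]$ and a tuple $(x_i;v_1,\ldots,v_j)$ of $\cT$ with root $x_i$.
\STATE For each $p\in[j]$, choose $a_p\in Q_{x[i\to v_p]}$ uniformly and independently.
\STATE If $q,a_1,\ldots,a_j$ are distinct and $(\{a_1,\ldots,a_j\},q)\notin\cR$, add this rule to $\cR$.
\ENDFOR
\RETURN $\cR$.
\end{algorithmic}
\end{algo}

The running time is $|\cT|^{O(\ell)}$.

\begin{thm}\label{thm:amp}
Let $W\geq1$. With probability at least $3/4$, the output $\cR$ of Algorithm~\ref{algo:amp} satisfies $Dn/2\leq|\cR|\leq Dn$ and the following:
\begin{itemize}
\item[{\rm (1)}] If $\viol(\cT)\geq\sigma$, then $\err(\cR)\geq(1-\gamma)\sigma$.
\item[{\rm (2)}] If $\rho(\cT,w)\leq1/(4D)$ for some $w:V\to[1,W]$, then $\err(\cR)\leq3\exp\bigl(-\ell/(8D^2W^2)\bigr)$.
\end{itemize}
\end{thm}

\begin{proof}
Call each of the $Dn$ independent executions of lines 3 and 4 a {\em draw}. A draw is discarded in line 5 only if two of its items coincide, or if $a_1$ belongs to the premise of an earlier draw with the same root. This has probability at most $(k^2+kD)/(c_0N)\leq\gamma\sigma/40$. By Markov's inequality, with probability at least $0.9$, at most $\gamma\sigma Dn/4$ draws are discarded. In that case $|\cR|\geq Dn/2$.

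(1). Fix an ordering of $Q$. Split every cloud into $t$ {\em blocks} of equal size that are consecutive in the induced ordering of the cloud. Say that a draw is {\em clearly violated} if, for every $p$, the whole block of $q$ precedes the whole block of $a_p$.

Consider a draw whose root $q$ is a uniformly random item. Condition on $i$ and on the coordinates of $x$ other than $x_i$. The chosen tuple $(v_0;v_1,\ldots,v_j)$ is then uniform in $\cT$. Given the tuple, the items $q,a_1,\ldots,a_j$ are independent and uniform in the clouds $Q_{x[i\to v_0]},\ldots,Q_{x[i\to v_j]}$. Let $\nu_v$ be the law of the position of a random item of $Q_{x[i\to v]}$ plus an independent uniform number in $(0,1)$. This is a placement. Since $\viol(\cT,\nu)\geq\sigma$, with probability at least $\sigma$ no $a_p$ strictly precedes $q$.

The {\em span} of a block is the interval from its first to its last position. The $t$ spans of one cloud are disjoint. Hence, for two clouds, equal or not, at most $2t$ of the $t^2$ pairs of spans intersect: the intersections are disjoint, and each begins where a span begins. If no $a_p$ precedes $q$, and the span of the block of $q$ meets none of those of the $a_p$, then the draw is clearly violated. So this happens with probability at least $\sigma-2k/t\geq(1-\gamma/2)\sigma$.

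Thus the number of clearly violated draws is a sum of independent indicators with mean at least $(1-\gamma/2)\sigma Dn$. By the Chernoff bound with relative deviation $\gamma/4$, it is less than $(1-3\gamma/4)\sigma Dn$ with probability at most
\[
\exp(-\gamma^2\sigma Dn/64)\leq(e^2t)^{-n}.
\]
Whether a draw is clearly violated depends on the ordering only through the partition into blocks and the relative order of the first and last items of the blocks. There are at most $t^n(2tN)^{2tN}\leq(et)^n$ possibilities for these data, because $n\geq(2tN)^2$. Hence, with probability at least $1-e^{-n}$, every ordering clearly violates at least $(1-3\gamma/4)\sigma Dn$ draws. After the discarded draws are removed, at least $(1-\gamma)\sigma Dn\geq(1-\gamma)\sigma|\cR|$ violated rules remain.

(2). Let $h(v)\in[0,W]$ be the average of $\min_p w(v_p)/w(v)$ over the tuples $(v;v_1,\ldots,v_j)$ with root $v$. Call $x\in V^\ell$, and the items of $Q_x$, {\em good} if
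\[
\frac1\ell\sum_{i=1}^\ell h(x_i)\leq\frac1{2D}.
\]
For the cloud of a random item, the numbers $h(x_i)$ are independent with mean at most $1/(4D)$. By Hoeffding's inequality, the fraction of items that are not good is at most $\varepsilon_1:=\exp(-\ell/(8D^2W^2))$.

For each draw with a good root $q$, take the first index $p$ minimizing $w(v_p)$, and create an arc from $q$ to $a_p$. This gives a digraph on $Q$, possibly with loops and parallel arcs. For good $x$ and $y$, let $P(x,y)$ be the probability that a draw with root in $Q_x$ creates an arc into $Q_y$. Given this event, the head of the arc is uniform in $Q_y$. Put $\bar w(x):=\prod_iw(x_i)$. A draw changes only one coordinate, so
\[
\sum_{y\ \mathrm{good}}P(x,y)\bar w(y)\leq\bar w(x)\cdot\frac1\ell\sum_{i=1}^\ell h(x_i)\leq\frac{\bar w(x)}{2D}.
\]
Iterating, we get $P^s(x,x)\bar w(x)\leq(P^s\bar w)(x)\leq(2D)^{-s}\bar w(x)$. Hence $\tr P^s\leq N(2D)^{-s}$ for every $s\geq1$.

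A directed cycle passes through distinct good items, and arcs leaving distinct items are independent. Therefore the expected number of directed cycles of length $s$ is at most
\[
\sum_{x^1,\ldots,x^s\ \mathrm{good}}\ \prod_{r=1}^s|Q_{x^r}|\,\frac{D\,P(x^r,x^{r+1})}{|Q_{x^{r+1}}|}=D^s\tr P^s\leq N2^{-s},
\]
where $x^{s+1}=x^1$. With probability at least $0.9$ there are at most $10N$ directed cycles in all. Remove one arc from each, and order $Q$ so that every remaining arc points to an earlier item. A rule whose arc remains is not violated. So at most $\varepsilon_1Dn+10N$ rules are violated, and
\[
\err(\cR)\leq2\varepsilon_1+\frac{20}{Dc_0N}\leq2\varepsilon_1+2^{-\ell}\leq3\varepsilon_1 .
\]
The total probability of failure is at most $0.2+e^{-n}<1/4$.
\end{proof}

Call a polynomial time map from 3SAT formulas to tests of width $k$ a {\em $(k,\sigma,\gamma)$-reduction} if, for some constant $W$,
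\begin{itemize}
\item a satisfiable formula gives $\rho(\cT,w)\leq1/(4D(k,\sigma,\gamma))$ for some $w:V\to[1,W]$, and
\item an unsatisfiable formula gives $\viol(\cT)\geq\sigma$.
\end{itemize}

\begin{prop}\label{prop:hard}
Suppose that there is a $(k,\sigma,\gamma)$-reduction.
\begin{itemize}
\item[{\rm (1)}] If all its tuples have length $k$, then $(k,(1-\gamma)\sigma)$ is hard.
\item[{\rm (2)}] If all its tuples have length at least $2$, then $(k',(1-\gamma)\sigma/(kk'))$ is hard for every $k'\geq2$.
\end{itemize}
\end{prop}

\begin{proof}
Take a formula with $n_0$ variables. By repeating the list $\cT$, we may assume $n_0\leq|\cT|\leq n_0^{O(1)}$. Apply Algorithm~\ref{algo:amp}, followed in case (2) by Lemma~\ref{lem:size}. In time $2^{O(\ell\log n_0)}$ and with probability at least $3/4$, we obtain $m$ rules, where $\log m=\Theta(\ell\log n_0)$. Their error rate is at least the stated constant if the formula is unsatisfiable, and at most $3e^{-\Omega(\ell)}$ if it is satisfiable.

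For (H1), let $\ell$ be a large constant. For (H2), let $\ell=\lceil(\log n_0)^{1/\alpha}\rceil$. The time is then quasi-polynomial, and $(\log m)^{1-\alpha}=O(\ell^{1-\alpha^2})=o(\ell)$. For (H3), let $\ell=\lceil\sqrt{n_0}\rceil$. Then $\log m=o(n_0)$ and $\ell=\Theta(\log m/\log\log m)$.
\end{proof}

\subsection{A test from label cover}\label{sec:lc}

Here we prove Theorem~\ref{thm:constant}. The point is that, for $\gamma=1/2$, the number $D$ exceeds $1/\sigma$ only by a logarithmic factor. The gap in Theorem~\ref{thm:raz} is large enough to pay for it.

Let $k=L+1$, $\sigma=1/(20L)$, and $\gamma=1/2$. By (\ref{eqn:D}) we have $D=O(L\log L)$, so $g:=\lceil8D/L\rceil$ is $O(\log L)$. Fix $L$ as in Theorem~\ref{thm:raz}, so large that $L^{-\alpha_0}<1/(2g^2)$.

Given a label cover instance, let $V$ consist of one element $z$ and all pairs in $(U\cup U'\cup E)\times[L]$. For each edge $e=uu'$, a test $\cT_0$ receives the following tuples:
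\begin{itemize}
\item[(i)] $((u,a);z)$ and $((u',a);z)$ for every $a\in[L]$, once each;
\item[(ii)] $((e,a);(u,a))$ and $((e,a);(u',p_e(a)))$ for every $a\in[L]$, $g$ times each;
\item[(iii)] $(z;(e,1),\ldots,(e,L))$, $g$ times.
\end{itemize}
Each edge contributes the same number of tuples, which lies between $2gL$ and $5gL$. Let $\cT$ be obtained from $\cT_0$ by replacing every tuple $(v_0;v_1,\ldots,v_j)$ with $(v_0;v_1,\ldots,v_j,v_0)$. The extra entry ensures that no tuple contributes a ratio larger than $1$ to $\rho$.

\begin{lem}\label{lem:lcyes}
If the instance has value $1$, then $\rho(\cT,w)\leq1/(4D)$ for some $w:V\to[1,(gL)^4]$.
\end{lem}

\begin{proof}
Let $\lambda$ satisfy all edges. Give level $0$ to $(v,\lambda(v))$ for every vertex $v$, level $1$ to $(e,\lambda(u))$ for every edge $e=uu'$, and level $2$ to $z$. Give level $3$ to the other pairs in $(U\cup U')\times[L]$, and level $4$ to the other pairs in $E\times[L]$. Let $w$ be $gL$ raised to the level.

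Every tuple has an entry of lower level than its root, except for two tuples of type (i) per edge. The exceptions form at most a $1/(gL)$ fraction and have ratio $1$. All other tuples have ratio at most $1/(gL)$. Thus $\rho(\cT,w)\leq2/(gL)\leq1/(4D)$.
\end{proof}

\begin{lem}\label{lem:lcno}
If the instance has value less than $1/(2g^2)$, then $\viol(\cT)\geq1/(20L)$.
\end{lem}

\begin{proof}
The tuples of $\cT_0$ have distinct entries, so we may regard them as rules. Fix an ordering of $V$. For a vertex $v$, let $\Lambda_v$ be the set of labels $a$ such that $(v,a)$ precedes $z$. Call an edge $e=uu'$ {\em cheap} if fewer than $g$ of its tuples are violated, counted with multiplicity. For a cheap edge, the tuples of type (i) show that $|\Lambda_u|+|\Lambda_{u'}|<g$. No tuple of type (ii) or (iii) is violated, so some $a\in\Lambda_u$ has $p_e(a)\in\Lambda_{u'}$.

Choosing each label at random from $\Lambda_v$, when this set is nonempty, satisfies every cheap edge with probability at least $1/g^2$. Hence at most half of the edges are cheap, and the ordering violates at least a $(g/2)/(5gL)=1/(10L)$ fraction of $\cT_0$. A placement defines a random ordering of $V$ by one independent draw per element. Therefore $\viol(\cT_0)\geq1/(10L)$.

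It remains to account for the extra entry. Fix a placement and a tuple of $\cT_0$, and let $Y_0'$ be an independent copy of $Y_0$. The functions $f(y)=\Pr[\min_{i\geq1}Y_i>y]$ and $f'(y)=\Pr[Y_0'>y]$ are both nonincreasing. By Chebyshev's association inequality,
\[
\E[f(Y_0)f'(Y_0)]\geq\E f(Y_0)\cdot\E f'(Y_0)=\tfrac12\E f(Y_0).
\]
Thus $\viol(\cT)\geq\viol(\cT_0)/2$.
\end{proof}

Theorem~\ref{thm:raz} and these two lemmas give an $(L+1,1/(20L),1/2)$-reduction whose tuples have length at least $2$. Theorem~\ref{thm:constant} follows from Proposition~\ref{prop:hard}~(2).

\subsection{A test from unique games}\label{sec:ug}

Here we prove Theorem~\ref{thm:optimal}. We can no longer afford to repeat the root in every tuple. We use instead a distribution in which the root is never strictly the lowest entry, although all pairs of entries look almost alike.

\begin{lem}\label{lem:dist}
For $k\geq2$ and $\beta\in(0,1)$ there is $c_1\in(0,1)$ with the following property. For every $\tau>0$ there are an integer $M$ and random variables $\omega_0,\ldots,\omega_k$ in $\Omega=\{0,\ldots,M\}$, with a common law $\pi$ of full support, such that:
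\begin{itemize}
\item[{\rm (P1)}] $\min_{i\geq1}\omega_i\leq\omega_0$ always holds, and the inequality is strict with probability at least $1-(k+1)\beta$.
\item[{\rm (P2)}] $\Var\bigl(\sum_if_i(\omega_i)\bigr)\geq c_1\sum_i\Var f_i(\omega_i)$ for all $f_0,\ldots,f_k\in L^2(\pi)$.
\item[{\rm (P3)}] $\bigl|\E[f(\omega_i)g(\omega_j)]-\E[f(\omega_{i'})g(\omega_{j'})]\bigr|\leq\tau\|f\|_2\|g\|_2$ for all $f,g\in L^2(\pi)$, $i\neq j$, and $i'\neq j'$.
\end{itemize}
\end{lem}

The proof is in the Appendix. It is essential that $c_1$ does not depend on $\tau$.

Fix an orthonormal basis $1,\chi_1,\ldots,\chi_M$ of $L^2(\pi)$. Let $C$ be the covariance matrix of the variables $\chi_p(\omega_i)$, divided into $M\times M$ blocks $C_{ij}$ for $0\leq i,j\leq k$. Then $C_{ii}=I$. By (P2) we have $C\succeq c_1I$. By (P3), any two off-diagonal blocks differ by at most $\tau$ in operator norm. For an integer $L$, let $(G_0,\ldots,G_k)$ be a centered Gaussian vector with $G_i\in\RR^{ML}$ and covariance $C\otimes I_L$.

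\begin{lem}\label{lem:gauss}
Let $f,f_0,\ldots,f_k:\RR^{ML}\to[0,1]$ be measurable.
\begin{itemize}
\item[{\rm (1)}] $\bigl|\E\prod_if_i(G_i)-\E\prod_if_i(G_{s(i)})\bigr|\leq k^2\tau/c_1$ for every permutation $s$ of $\{0,\ldots,k\}$.
\item[{\rm (2)}] $\E[f(G_i)f(G_j)]\leq(\E f(G_i))^{2/(2-c_1)}$ for $i\neq j$.
\end{itemize}
\end{lem}

\begin{proof}
(1). Let $C'$ have the blocks $C_{s(i)s(j)}$. Take independent centered Gaussian vectors $X$ and $X'$ with covariances $(C-c_1I)\otimes I_L$ and $(C'-c_1I)\otimes I_L$. For a standard Gaussian vector $Z$, put $\bar f_i(y)=\E f_i(y+\sqrt{c_1}Z)$, and let $\Psi(y_0,\ldots,y_k)=\prod_i\bar f_i(y_i)$. The two expectations are $\E\Psi(X)$ and $\E\Psi(X')$. The function $\Psi$ is smooth with bounded derivatives, and Gaussian integration by parts gives
\[
\E\Psi(X)-\E\Psi(X')=\frac12\int_0^1\E\bigl\langle(C-C')\otimes I_L,\ \nabla^2\Psi(\sqrt r\,X+\sqrt{1-r}\,X')\bigr\rangle\,dr .
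\]
The diagonal blocks of $C-C'$ vanish. Since $\nabla\bar f_i(y)=c_1^{-1/2}\E[Zf_i(y+\sqrt{c_1}Z)]$ has length at most $c_1^{-1/2}$, each of the other $k(k+1)$ blocks contributes at most $\tau/c_1$ in absolute value.

(2). From $C\succeq c_1I$ we get $\|C_{ij}\|\leq1-c_1$. By the singular value decomposition, after orthogonal changes of coordinates, $(G_i,G_j)$ consists of independent pairs of standard Gaussians with correlations in $[0,1-c_1]$. Two-function hypercontractivity \cite[Sections 9.4 and 11.1]{ODonnell14} then gives $\E[f(G_i)f(G_j)]\leq\|f\|_{2-c_1}^2$. Now use $0\leq f\leq1$.
\end{proof}

Give $\Omega^L$ the measure $\pi^L$. For $\eta\in(0,1)$, let $(Sf)(x)=\E f(x')$, where $x'$ is obtained from $x$ by resampling each coordinate from $\pi$ independently with probability $\eta$. Let $I_r(f)=\E[\Var_{x(r)}Sf]$ be the influence of coordinate $r$ on $Sf$. It is standard that $\sqrt{I_r}$ is a seminorm bounded by the $L^2$ norm, and that $\sum_rI_r(f)\leq1/\eta$ if $0\leq f\leq1$; see~\cite{ODonnell14}.

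Write $Sf$ as a multilinear polynomial in the variables $\chi_p(x(r))$ by expanding it in the product basis. Truncating the values of this polynomial to $[0,1]$ gives a function $f^*:\RR^{ML}\to[0,1]$. Finally, let $x_0,\ldots,x_k\in\Omega^L$ be random vectors such that the columns $(x_0(r),\ldots,x_k(r))$, $r\in[L]$, are independent copies of $(\omega_0,\ldots,\omega_k)$. We use the invariance principle for one Lipschitz function, the product of the truncated coordinates.

\begin{thm}[{\cite[Section 4]{Mossel10}; see \cite[Section 3]{IM12}}]\label{thm:inv}
Given the joint law of $\omega_0,\ldots,\omega_k$ and $\eta,\zeta\in(0,1)$, there is $\theta\in(0,1)$, independent of $L$, such that the following holds. If $f_0,\ldots,f_k:\Omega^L\to[0,1]$ satisfy $I_r(f_i)\leq\theta$ for all $r$ and $i$, then
\[
\Bigl|\E\prod_i(Sf_i)(x_i)-\E\prod_if_i^*(G_i)\Bigr|\leq\zeta .
\]
\end{thm}

Now let $k\geq2$ and $0<\delta<1/(k+1)$. We choose constants in the following order.
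\begin{enumerate}
\item Choose $\gamma\in(0,1)$ so that $\sigma:=1/(k+1)-5\gamma$ satisfies $(1-\gamma)\sigma\geq\delta$. Let $D=D(k,\sigma,\gamma)$ and $\beta=1/(4(k+5)D)$. Note that $\beta\leq\gamma$.
\item Take $c_1$ from Lemma~\ref{lem:dist}. Choose an integer $B$ with $k^2B(2/B)^{2/(2-c_1)}\leq\gamma$. Let $\zeta=\gamma/(k^2B)$ and $\tau=c_1\zeta$.
\item Take $M$ and $\omega_0,\ldots,\omega_k$ from Lemma~\ref{lem:dist}. Let $W=\beta^{-M}$ and $\eta=\beta/((k+1)W)$.
\item Take $\theta$ from Theorem~\ref{thm:inv}. Let $J=\lceil32/\theta\rceil$ and $\theta_0=\gamma\theta\eta/(8J(J+1))$. Take $L$ from the Unique Games Conjecture for this $\theta_0$.
\end{enumerate}

Given a unique game, let $V=U'\times\Omega^L$. For $x\in\Omega^L$ and an edge $e$, define $x^e\in\Omega^L$ by $x^e(p_e(r))=x(r)$. A random tuple is generated as follows. Choose $u\in U$ uniformly, and independent uniform edges $e_i=uu_i$ at $u$ for $i=0,\ldots,k$. Choose $x_0,\ldots,x_k$ as above, and resample them independently, as in the definition of $S$, to get $x_0',\ldots,x_k'$. The entries of the tuple are
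\[
v_i=\bigl(u_i,(x_i')^{e_i}\bigr)\qquad(i=0,\ldots,k).
\]
For the moment, let $\cT$ denote this distribution on tuples. The quantities $\rho$ and $\viol$ are defined for it as for a list.

\begin{lem}\label{lem:ugyes}
If the game has value at least $1-\theta_0$, then $\rho(\cT,w)\leq(k+4)\beta$ for some $w:V\to[1,W]$.
\end{lem}

\begin{proof}
Let $\lambda$ be an optimal labeling, and put $w(u',x)=\beta^{-x(\lambda(u'))}$. Outside an event of probability at most $(k+1)(\theta_0+\eta)\leq2\beta/W$, all edges $e_i$ are satisfied and no entry in column $\lambda(u)$ is resampled. Then $w(v_i)=\beta^{-x_i(\lambda(u))}$ for all $i$. By (P1),
\[
\rho(\cT,w)\leq\E\bigl[\beta^{\,\omega_0-\min_{i\geq1}\omega_i}\bigr]+\frac{2\beta}{W}\cdot W\leq\beta+(k+1)\beta+2\beta.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:ugno}
If the game has value at most $\theta_0$, then $\viol(\cT)\geq1/(k+1)-4\gamma$.
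\end{lem}

\begin{proof}
Fix a placement $\nu$. For $y\in[-\infty,\infty]$, $u'\in U'$, and $u\in U$, define functions on $\Omega^L$ by
\[
H_{u',y}(x)=\nu_{(u',x)}\bigl((-\infty,y]\bigr),\qquad H_{u,y}(x)=\E_{e=uu'}\,H_{u',y}(x^e),
\]
where $e$ is a random edge at $u$. These functions are pointwise nondecreasing in $y$, and their means increase continuously from $0$ to $1$. Call $u\in U$ {\em influential} if $I_r(H_{u,y})>\theta/4$ for some $r$ and $y$.

We first show that at most a $\gamma$ fraction of $U$ is influential. For $u'\in U'$, let $\Lambda_{u'}$ be the set of $r$ such that $I_r(H_{u',y})\geq\theta/8$ for some $y$. Select $J+1$ values of $y$ for which the means of $H_{u',y}$ are $0,1/J,\ldots,1$. By monotonicity, every $H_{u',y}$ is within $L^2$ distance $J^{-1/2}\leq\sqrt{\theta/32}$ of a selected function. So every $r\in\Lambda_{u'}$ has $I_r\geq\theta/32$ for a selected function, and $|\Lambda_{u'}|\leq J(J+1)/\eta$.

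Suppose that $u$ is influential, as witnessed by $r$ and $y$. By convexity, $\E_{e=uu'}I_{p_e(r)}(H_{u',y})>\theta/4$. Hence $p_e(r)\in\Lambda_{u'}$ for at least a $\theta/8$ fraction of the edges at $u$. Label $u$ by $r$, and label each $u'$ by a random element of $\Lambda_{u'}$ if there is one. In expectation, this satisfies at least a $\theta\eta/(8J(J+1))=\theta_0/\gamma$ fraction of the edges at each influential vertex. The claim follows.

Now condition on a vertex $u$ that is not influential. Given $x_0,\ldots,x_k$, the variables $Y_i$ are independent, and $\Pr[Y_i\leq y]=(SH_{u,y})(x_i)$. Choose $-\infty=y_0<y_1<\cdots<y_B=\infty$ with $\E H_{u,y_b}=b/B$. These points divide $\RR$ into $B$ intervals. For $b\in[B]$ put
\[
f_b=H_{u,y_b}-H_{u,y_{b-1}},\qquad g_b=1-H_{u,y_b}.
\]
These functions take values in $[0,1]$ and have $I_r\leq\theta$ for all $r$. The probability that $Y_j$ lies in a strictly earlier interval than all other $Y_i$ is
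\[
P_j=\sum_{b=1}^B\E\Bigl[(Sf_b)(x_j)\prod_{i\neq j}(Sg_b)(x_i)\Bigr].
\]
Theorem~\ref{thm:inv} and Lemma~\ref{lem:gauss}~(1) give $|P_j-P_0|\leq B(2\zeta+k^2\tau/c_1)\leq2\gamma$.

Next apply Theorem~\ref{thm:inv} with some of the functions equal to $1$. It gives $\E f_b^*(G_i)\leq1/B+\zeta\leq2/B$. Together with Lemma~\ref{lem:gauss}~(2), it also shows that $Y_i$ and $Y_j$, for $i\neq j$, lie in the same interval with probability
\[
\sum_{b=1}^B\E\bigl[(Sf_b)(x_i)(Sf_b)(x_j)\bigr]\leq B\zeta+B(2/B)^{2/(2-c_1)}\leq2\gamma/k^2 .
\]
There are at most $k^2$ unordered pairs, so $\sum_jP_j\geq1-2\gamma$. Therefore
\[
\Pr\Bigl[Y_0<\min_{i\geq1}Y_i\Bigm|u\Bigr]\geq P_0\geq\frac{1-2\gamma}{k+1}-2\gamma\geq\frac1{k+1}-3\gamma .
\]
Averaging over $u$ proves the lemma.
\end{proof}

The law of $(x_0',\ldots,x_k')$ does not depend on the game and has a support of constant size. Replace it by a rational law with the same support, at total variation distance at most $\eta$. Then $\cT$ becomes a list of polynomial size in which every element of $V$ is a root. The change in $\rho$ is at most $\eta W\leq\beta$, and the change in $\viol$ is at most $\eta\leq\gamma$. Since $(k+5)\beta=1/(4D)$, Lemmas~\ref{lem:ugyes} and~\ref{lem:ugno} give a $(k,\sigma,\gamma)$-reduction whose tuples all have length $k$. Theorem~\ref{thm:optimal} follows from Proposition~\ref{prop:hard}~(1).

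\section{Application to educational systems}\label{sec:application}

Let $\cR$ be the set of queries to which an expert has answered ``yes''. A {\em repair procedure} takes $\cR$ and returns a set $\cR'$ of rules on the same items such that $\cA(\cR')$ is a learning space. It may delete rules, alter them, or add new ones. The greedy procedure mentioned in the introduction is an example.

\begin{cor}\label{cor:repair}
Assume the randomized Exponential Time Hypothesis and the Unique Games Conjecture. For every $k\geq2$ and $\delta\in(0,1/(k+1))$ there is $c>0$ such that no efficient repair procedure has the following guarantee: whenever some learning space satisfies all but an $m^{-c/\log\log m}$ fraction of a set $\cR$ of $m$ $k$-rules, the space $\cA(\cR')$ satisfies more than a $1-\delta$ fraction of $\cR$. Without the Unique Games Conjecture, the same holds for some $\delta>0$ depending on $k$.
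\end{cor}

\begin{proof}
Run the procedure on an instance of the gap problem in (H3). With the membership and inference algorithms of~\cite{YHM17}, check whether $\cA(\cR')$ is proper and satisfies more than a $1-\delta$ fraction of $\cR$. If $\err(\cR)\geq\delta$, the check must fail. Hence the guarantee would solve the gap problem, contradicting Theorem~\ref{thm:optimal} or Theorem~\ref{thm:constant}.
\end{proof}

This is a worst-case statement about a given collection of answers, in which each item is the root of a bounded number of rules. It says nothing about random errors, or about a system that can go back to the expert with further queries.

One might hope to avoid the difficulty by collecting a different kind of statement, such as that a group of $r$ items is always learned according to a fixed small antimatroid $\cB$. Corollary~\ref{cor:local} shows that the difficulty remains unless $\cB$ comes from a poset.

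\begin{proof}[Proof of Corollary~\ref{cor:local}]
Take $X,Y\in\cB$ with $X\cap Y\notin\cB$. By union-closedness, some $q\in X\cap Y$ lies in no member contained in $X\cap Y$. Hence there is a minimal set $A\subseteq[r]\setminus(X\cap Y)$ such that $(A,q)$ is an implicate of $\cB$. It meets both $X$ and $Y$, so $k:=|A|\geq2$. Put $F=A\cup\{q\}$.

We claim that an ordering of $F$ extends to an ordering of $[r]$ with all initial segments in $\cB$ if and only if $q$ is not first. The condition is necessary because $(A,q)$ is an implicate. For the converse, let $a\in A$. By minimality, some member contains $q$ and avoids $A\setminus\{a\}$. On a tight path from $\emptyset$ to this member, $a$ is added before $q$. Thus both $\{a\}$ and $\{a,q\}$ are intersections of members with $F$. By taking unions, so is every subset of $F$ other than $\{q\}$. Given an ordering of $F$ in which $q$ is not first, choose such a member for each initial segment. Their successive unions form a chain in $\cB$. Refining it to a tight path from $\emptyset$ to $[r]$ proves the claim.

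Now replace each $k$-rule by a $\cB$-constraint that has the premise in the positions $A$, the root in position $q$, and new items elsewhere. By the claim, this preserves the error rate. Theorem~\ref{thm:constant} completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:concluding}

Consistency of Horn rules with a learning space can be decided in linear time. Under the assumptions of Corollary~\ref{cor:repair}, an almost polynomially small error rate already rules out any constant advantage over a random chain. We close with three questions.

\paragraph{Polynomially small error rates.}
We do not know whether $m^{-c/\log\log m}$ in (H3) can be replaced by $m^{-c}$. The loss arises because each coordinate of the Cartesian power multiplies the size by a polynomial, but reduces the error rate only by a constant factor. In the other direction, is there an algorithm that gives up only $o(m)$ rules when $m^{o(1)}$ of them are wrong?

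\paragraph{Weaker assumptions.}
Algorithm~\ref{algo:amp} is randomized, and it takes superpolynomial time when $\ell$ is unbounded. Does $\mathrm{P}\neq\mathrm{NP}$ alone imply hardness at the error rate $1/\log^2m$?

\paragraph{Thresholds for other antimatroids.}
Corollary~\ref{cor:local} does not identify the best constant $\delta$ for a given $\cB$. The conjecture in~\cite{Makarychev26} predicts that it is attained by an algorithm that uses only the pairwise precedences valid in $\cB$. To prove this by our method, one would need a version of Lemma~\ref{lem:dist} that treats all rules of $\cB$ at once.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:dist}}

Let $h\in(0,\beta/4]$ be small and let $K$ be large. Both are fixed at the end of the proof. Put $h_0=he^{-K}$, and let $\Delta$ be a random variable with density $1/(Ky)$ on $[h_0,h]$. Let $\kappa=\E e^{-\Delta}\in[e^{-h},1]$, and define $b$ by
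\begin{equation}\label{eqn:b}
\kappa\Bigl(e^b\,\frac{1+\kappa}2\Bigr)^{k-1}=1 .
\end{equation}
Then $0\leq b\leq2h$.

Independently for each pair $i<j$ in $\{0,\ldots,k\}$, take an exponential variable $X$ of rate $1$ and an independent copy of $\Delta$, and set
\[
(Z_{ij},Z_{ji})=
\begin{cases}
(X,\ X-\Delta)&\text{if }i=0,\\
(X+b,\ X+b-\Delta)\ \text{ or }\ (X+b-\Delta,\ X+b)&\text{if }i\geq1,
\end{cases}
\]
where an independent fair coin decides in the second case. Thus each $Z_{ij}$ is an exponential variable plus an independent shift in $[-h,2h]$. For $y\geq\beta$ we have $\Pr[Z_{ij}>y]=A_{ij}e^{-y}$, where $A_{0j}=1$, $A_{j0}=\kappa$, and $A_{ij}=e^b(1+\kappa)/2$ for distinct $i,j\geq1$.

Let $\xi_i=\min_{j\neq i}Z_{ij}$. By (\ref{eqn:b}), $\prod_{j\neq i}A_{ij}=1$ for every $i$. Hence
\begin{equation}\label{eqn:tail}
\Pr[\xi_i>y]=e^{-ky}\qquad(y\geq\beta).
\end{equation}
Choose $M$ with $e^{-k(M-1)h_0}\leq\beta$, and define
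\[
\omega_i=\psi(\xi_i),\qquad\psi(y)=\min\bigl\{M,\ \max\{0,\lceil(y-\beta)/h_0\rceil\}\bigr\}.
\]
Since $\psi$ vanishes on $(-\infty,\beta]$, equation (\ref{eqn:tail}) shows that the $\omega_i$ have a common law $\pi$ of full support.

\medskip
(P1). If $\xi_0=Z_{0j}$, then $\xi_j\leq Z_{j0}\leq\xi_0-h_0$. So $\omega_j\leq\omega_0$, and the inequality is strict unless $\omega_0\in\{0,M\}$. By (\ref{eqn:tail}), $\pi(0)\leq k\beta$ and $\pi(M)\leq\beta$.

\medskip
(P2). Fix $i$, and consider the event that the exponential variables of all pairs not containing $i$ are at most $\beta/2$. It has probability $p=(1-e^{-\beta/2})^{k(k-1)/2}$ and is independent of $\omega_i$. Since $k\geq2$, every $j\neq i$ belongs to such a pair. On this event we therefore have $\xi_j\leq\beta/2+2h\leq\beta$, and so $\omega_j=0$, for all $j\neq i$. Conditioning on it gives
\[
\Var\Bigl(\sum_jf_j(\omega_j)\Bigr)\geq p\Var f_i(\omega_i).
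\]
Averaging over $i$ proves (P2) with $c_1=p/(k+1)$, which depends only on $k$ and $\beta$.

\medskip
(P3). Below, $h$ is sufficiently small, and the constants in $O(\cdot)$ depend only on $k$ and $\beta$. Assume $\|f\|_2=\|g\|_2=1$. Composing with $\psi$, regard $f$ and $g$ as functions on $\RR$ that are constant on $(-\infty,\beta]$.

Fix $i\neq j$. Write $\xi_i=\min\{Z_{ij},R_i\}$ and $\xi_j=\min\{Z_{ji},R_j\}$, where $R_i$ and $R_j$ are the minima of the other $k-1$ terms. The variables $R_i$, $R_j$, and $(Z_{ij},Z_{ji})$ come from disjoint sets of pairs, so they are independent. The value $f(\xi_i)$ depends on $R_i$ only through $\max\{R_i,\beta\}$, and
\[
\Pr[R_i>y]=A_{ij}^{-1}e^{-(k-1)y}\qquad(y\geq\beta),
\]
where $A_{ij}=1+O(h)$. Let $R$ be an exponential variable of rate $k-1$. Then the law of $\max\{R,\beta\}$ has density $1+O(h)$ with respect to that of $\max\{R_i,\beta\}$. The same holds for $j$. Hence replacing $R_i$ and $R_j$ by independent copies of $R$ changes $\E[f(\xi_i)g(\xi_j)]$ by at most $O(h)\,\E|f(\xi_i)g(\xi_j)|=O(h)$. That is,
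\begin{equation}\label{eqn:tilde}
\E[f(\xi_i)g(\xi_j)]=\E[\tilde f(Z_{ij})\tilde g(Z_{ji})]+O(h),
\end{equation}
where $\tilde f(y)=\E f(\min\{y,R\})$, and $\tilde g$ is defined in the same way.

Put $F(y)=\tilde f(y)e^{-y/2}$ for $y\geq0$ and $F(y)=0$ for $y<0$. Define $G$ from $\tilde g$ in the same way. The minimum of $X$ and $R$ is exponential of rate $k$. So Jensen's inequality and (\ref{eqn:tail}) show that $F$ and $G$ have norm at most $1$ in $L^2(\RR)$. Since $\tilde f$ and $\tilde g$ are constant on $(-\infty,\beta]$, it follows that their values there are $O(1)$. Let
\[
\Phi(d)=\int_\RR F(y)G(y+d)\,dy,
\]
so that $|\Phi|\leq1$. For shifts $a,a'\in[-h,2h]$,
\[
e^{(a+a')/2}\,\Phi(a'-a)=\int_{-\min\{a,a'\}}^\infty\tilde f(y+a)\tilde g(y+a')e^{-y}\,dy .
\]
Moving the lower limit to $0$ changes this integral by $O(h)$, because both arguments are at most $3h\leq\beta$ on the interval concerned. Thus
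\[
\E[\tilde f(X+a)\tilde g(X+a')]=\Phi(a'-a)+O(h).
\]
For every ordered pair $(i,j)$, the difference of the two shifts is $\Delta$, or $-\Delta$, or $\pm\Delta$ with an independent sign. By (\ref{eqn:tilde}), $\E[f(\xi_i)g(\xi_j)]$ is therefore within $O(h)$ of a convex combination of $\E\Phi(\Delta)$ and $\E\Phi(-\Delta)$. The function $\Phi$ does not depend on $(i,j)$.

Finally, by Plancherel's theorem,
\[
|\E\Phi(\Delta)-\E\Phi(-\Delta)|\leq2\sup_{s>0}|\E\sin(s\Delta)|=\frac2K\sup_{s>0}\Bigl|\int_{sh_0}^{sh}\frac{\sin y}y\,dy\Bigr|\leq\frac4K,
\]
because $0\leq\int_0^x(\sin y)/y\,dy\leq2$ for all $x\geq0$. So the difference in (P3) is at most $4/K+O(h)$. This is at most $\tau$ when $K$ is large and $h$ is small. \qed

\end{document}
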